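# Exploration Makes Reachability Constraints Persistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Reachability constrained reinforcement learning (RCRL) seeks a policy that never violates a state constraint, achieves this on the largest feasible set, and is optimal there. Its safety critic is discounted and approximate, so the usual argument certifies only a finite stretch of time. For deterministic policies this obstruction is real, at every discount factor. We prove that exploration removes it. If the evaluated policy satisfies Doeblin's condition, then all sublevel sets of its critic, outside a short set of levels, become exactly control invariant after a fixed number of undiscounted backups. The resulting safety bound holds for all time and is optimal up to an absolute constant. It needs no continuity of the critic and no bound on the time to failure. With a simulator at run time, a small *average* temporal-difference error suffices. We then prove that an exploratory version of RCRL with uniformly accurate critics converges globally on controllable nonlinear systems. Up to any prescribed margin, all late iterates are persistently safe on the largest feasible set, and their average return is optimal.

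## 1 Introduction

Persistent safety means that a state constraint holds at every time step. It is achievable only from the largest feasible set, also called the viability kernel. Yu et al. (2022) introduced RCRL to learn this set together with the best policy on it. Their method estimates the worst future violation of the current policy through a self-consistency condition and constrains that estimate at each state.

To obtain a contraction, the self-consistency condition is discounted by a factor $\gamma_h$, following Fisac et al. (2019). It is also solved only up to an error $\eta$. The critic can therefore rise by about

$$\omega=\eta+2(1-\gamma_h)$$

per step, even under its own preferred action. The resulting guarantee degrades like $t\omega$ and expires after about $1/\omega$ steps. Reward maximization can exploit this slack. Section 6.1 gives a scalar linear system where, for every $\gamma_h<1$, a policy that crashes from almost every feasible state meets the discounted constraint and outperforms every safe policy.

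Yu et al. prove local convergence for finite MDPs and deterministic policies. They note that their implementation departs from this analysis by using continuous states and a stochastic training policy. This paper shows that the second departure can compensate for the first. In a deterministic system, every outcome of the exploration noise is an action that the controller could choose deliberately. The critic can be forced upward only where the noise hardly changes its value, and there is room for few such levels. Our contributions are:

- We replace the error term $t\omega$ by $24kN\omega$, uniformly in time, where $k$ and $N$ measure exploration (Theorem 3.4). No controller can improve this by more than a constant factor in general (Proposition 6.2).
- We show that a critic whose error is small only on average, which finite data can verify, yields a sampling controller that is safe forever with high probability (Theorem 3.7).
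- We prove global convergence of an on-policy Lagrangian actor-critic on continuous spaces, without convexity and with persistently safe deployed policies (Theorems 5.4 and 5.5).

## 2 Related Work

**Constrained reinforcement learning with feasible sets** has global guarantees in finite state spaces (Yang et al., 2023). Rao et al. (2026) analyze a joint task and safety operator, also in finite spaces. Zhang et al. (2026) prove global optimality with statewise multipliers under convexity. In general spaces, Thomas et al. (2021) and Massiani et al. (2023) obtain safety from penalties by assuming that infeasible states fail within a bounded time. This assumption fails for $s'=2s+a$ with $|a|\le1$. Closest in spirit, Massiani et al. (2025) show in finite MDPs that the mode of an optimal entropy-regularized policy is safe under large penalties. Our invariance theorem concerns arbitrary exploring policies, inexact critics and general state spaces.

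**Certifying learned safety values** usually requires more than a small residual. Discounted reach-avoid values are conservative, but they need a target set (Hsu et al., 2021). Invariant inner approximations can be computed from a model (Rungger and Tabuada, 2017; Li and Liu, 2016). Runtime monitors warn when a learned certificate is about to fail (Qin et al., 2022; Henzinger et al., 2025), whereas we need a safe continuation to exist always. A recent preprint describes a trade-off among soundness, depth and contraction for discounted safety values (*Pick Two*, 2026). We keep the standard contraction and recover soundness, up to an additive term, by changing the policy being evaluated.

**The tools we borrow** are classical. Our exploration condition is Doeblin's (Doob, 1953), and its one-step form is familiar from fitted value iteration (Munos and Szepesvári, 2008). Using finite-time return to a set in place of invariance appears in Shen et al. (2022). Section 3.4 is analogous to self-correction of programs (Blum et al., 1993). The actor analysis uses approximate policy iteration (Bertsekas and Tsitsiklis, 1996), the performance difference identity (Kakade and Langford, 2002), statewise regret bounds (Even-Dar et al., 2009) and projected Q-ascent (Xiao, 2022).

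## 3 When Exploration Meets Feasible Sets

### 3.1 Notation

The state and action spaces $\mathcal S,\mathcal A$ are standard Borel, and the dynamics $s'=f(s,a)$ are deterministic. The reward $r$ takes values in $[0,1]$ and is discounted by $\gamma$. We put $H=1/(1-\gamma)$. The constraint function $h$ takes values in $[-1,1]$, and $s$ is safe if $h(s)\le0$. All these functions are measurable. The optimal safety value is

$$V_h^*(s)=\inf_{a_0,a_1,\dots}\ \sup_{t\ge0}h(s_t),\qquad s_0=s.$$

The largest feasible set $\mathcal S_f$ consists of the states from which some action sequence is safe at all times.

For a stationary stochastic policy $\pi$, let $P_\pi W(s)=\mathbb E_{a\sim\pi(\cdot|s)}W(f(s,a))$. The discounted self-consistency operator is

$$T_\pi W=(1-\gamma_h)h+\gamma_h\max\{h,P_\pi W\},\qquad 0<\gamma_h<1. \tag{1}$$

Its fixed point is $W^\pi$. A *critic* is any measurable $W$ with $h\le W\le1$, a range that clipping enforces. Its *residual* is $e=[T_\pi W-W]^+$. From (1),

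$$P_\pi W\le W+e+2(1-\gamma_h). \tag{2}$$

Some results concern the *smooth setting*. There $\mathcal S=\mathbb R^n$ and $\mathcal A=[-1,1]^m$, the map $f$ is $C^1$ on $\mathbb R^n\times\mathbb R^m$, and $h,r$ are Lipschitz. The closure $K$ of $\{h<1\}$ is nonempty and compact. Action densities refer to the uniform probability measure $\rho$.

Let $F(s,\mathbf a)$ be the state reached from $s$ by $\mathbf a\in\mathcal A^k$. The system is *accessible in $k$ steps* if, for each $s\in K$, the matrix $\partial_{\mathbf a}F$ has rank $n$ for almost every $\mathbf a$. It is *controllable in $k$ steps* if this holds for every $\mathbf a$.

### 3.2 Definition of Exploring Policies

**Definition 3.1 (Exploring policy).** Let $k,N\ge1$ be integers and $0\le\theta\le1/4$. A policy is *$(k,N,\theta)$-exploring* if there is a probability measure $\nu$ such that, for every initial state and measurable set $B$,

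$$\Pr\big(s_k\in B,\ h(s_i)<1\text{ for }0\le i\le k\big)\le N\nu(B)+\theta. \tag{3}$$

We omit $\theta$ when it equals $1/4$.

The policy need not be safe, and it need not visit every state. It must only avoid concentrating on small sets.

**Proposition 3.2 (Sources of exploration).**

(a) Suppose that from every initial state, the law of $s_k$ is within total variation $\theta$ of some mixture of $N$ fixed distributions. Then the policy is $(k,N,\theta)$-exploring.

(b) Suppose a smooth system is accessible in $k$ steps. For every $D\ge1$ and $\theta\in(0,1/4]$ there is an $N$ such that all policies with densities at most $D$ are $(k,N,\theta)$-exploring.

(c) If it is controllable in $k$ steps, one can take $\theta=0$ and $N=\lceil CD^k\rceil$, where $C$ depends only on the system.

*Proof.* See Appendix A.1.

### 3.3 Invariance of the Discounted Safety Value Function

Let $W$ be a critic with $e\le\eta$ everywhere, and put $\omega=\eta+2(1-\gamma_h)$.

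**Definition 3.3 (Safety filter).** Apply $k-1$ undiscounted backups to $W$:

$$U_0=W,\qquad U_i(s)=\max\Big\{h(s)-6k\omega,\ \inf_aU_{i-1}(f(s,a))\Big\},\qquad U=\min_{0\le i<k}(U_i+2i\omega).$$

Given a threshold $b$, an action $a$ is *admissible* at $s$ if

$$U(f(s,a))\le b\qquad\text{or}\qquad U(f(s,a))\le\inf_{a'}U(f(s,a'))+2\omega.$$

An admissible action always exists. For $k=1$ we have $U=W$, and this is the usual least-restrictive filter.

**Theorem 3.4 (Persistent safety).** Let $\pi$ be $(k,N)$-exploring, and let $W$ be a critic for $\pi$ with residual at most $\eta$.

(a) For every level $\ell<1-6k\omega$ outside a set of Lebesgue measure at most $24kN\omega$, the set $\{U\le\ell\}$ is control invariant. It contains $\{W\le\ell\}$ and lies in $\{h\le\ell+6k\omega\}$.

(b) For every threshold $b$, every initial state and every sequence of admissible actions,

$$\sup_{t\ge0}h(s_t)\le\max\{W(s_0),b\}+24kN\omega. \tag{4}$$

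In particular, $V_h^*\le W+24kN\omega$ at every state.

*Proof.* See Appendix A.2.

With $b=-24kN\omega$, no violation ever occurs from $\{W\le b\}$, whichever admissible actions the task policy chooses. The filter does not need to know $\nu$ or which levels are invariant.

**Remark 3.5 (Sampled targets).** Implementations often take the expectation outside the maximum in (1). By Jensen's inequality, the resulting fixed point satisfies $W\ge T_\pi W$. Its residual is zero, so the theorem applies.

**Remark 3.6 (Cost critics).** Let $c$ indicate failure, and let $V_c=c+\gamma_hP_\pi V_c$. For $h=2c-1$, the function $W=2\min\{1,V_c\}-1$ is a critic with zero residual. Hence failure can be avoided forever wherever $V_c<1-24kN(1-\gamma_h)$. Under exploration, an expected discounted cost also certifies persistent safety.

### 3.4 Critics That Are Accurate on Average

Data usually control only an average residual, such as

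$$\bar\eta=\frac1k\,\mathbb E\sum_{i<k}e(s_i),\qquad s_0\sim\nu,$$

where actions follow $\pi$. The critic may then be arbitrarily wrong on a small set, which an infinite trajectory can eventually enter. A controller with a simulator can avoid that set.

Fix $\epsilon,\alpha\in(0,1)$, and put $\Delta=\epsilon/(8N)$ and $\psi_0=\Delta/8$. Choose $\ell\in\{-\epsilon+i\Delta:0\le i<8N\}$ with

$$\nu(\ell<W\le\ell+\Delta)\le1/(4N).$$

At least half of these levels qualify. A $k$-step rollout of $\pi$ *succeeds* if all its states are safe and $W(s_k)\le\ell$.

In round $t\ge1$, the *sampling controller* simulates candidate rollouts $i=1,2,\dots$ from the current state. It tests the endpoint of each successful candidate with $\lceil16\psi_0^{-1}\log(4t^2i^2/\alpha)\rceil$ fresh rollouts. The test passes if a fraction at least $3\psi_0/2$ of these succeed. The controller executes the $k$ actions of the first candidate that passes.

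**Theorem 3.7 (Average residual).** Let $\pi$ be $(k,N,\theta)$-exploring, and suppose

$$\theta\le\frac{\psi_0}4,\qquad \bar\eta+2(1-\gamma_h)\le\frac{\psi_0^2}{2kN}.$$

There is a set $E$ with $\nu(E)\le\psi_0/(4N)$ such that the following holds from every $s_0\notin E$ with $W(s_0)\le-\epsilon$. With probability at least $1-\alpha$, the sampling controller completes every round and keeps $h\le0$ for all time. Until a test errs, round $t$ uses $O\big(\psi_0^{-2}\log(t/(\alpha\psi_0))\big)$ rollouts in expectation.

*Proof.* See Appendix A.3.

**Remark 3.8 (Sample size).** Replacing $P_\pi W(s)$ by a mean of $M$ samples changes $e(s)$ by at most $M^{-1/2}$ in expectation. Given samples from $\nu$, Hoeffding's inequality therefore lets us find $\ell$ and estimate $\bar\eta$ to a constant fraction of its allowed size. This takes $\mathrm{poly}(k,N,1/\epsilon)\log(1/\alpha)$ transitions, regardless of the critic's size or regularity. In the situation of Proposition 3.2(a), neither this cost nor the number of run-time simulator calls depends on the state dimension, except through $k$ and $N$.

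## 4 Exploratory Reachability Constrained Reinforcement Learning

### 4.1 Problem Statement

RCRL asks for persistent safety on $\mathcal S_f$, maximal return there, and minimal worst violation elsewhere. In the smooth setting we pursue all three goals up to a margin $\delta\in(0,1)$.

Let $V^*_{h,\delta}$ be the optimal safety value with actions restricted to $[-1+\delta,1-\delta]^m$. Put $\mathcal S_f^\delta=\{V^*_{h,\delta}\le-\delta\}$. For $s\in\mathcal S_f^\delta$, let $V^*_\delta(s)$ be the best return of a restricted action sequence that keeps $h\le-\delta$. The margin affects only this benchmark. The learned policy must satisfy the original constraint exactly.

### 4.2 Lagrangian-based Algorithm with an Exploration Floor

Fix a reference probability measure $\rho$ on $\mathcal A$. Let $\mathcal P_D$ be the set of probability densities bounded by $D\ge1$. Inner products and norms are those of $L^2(\rho)$, and $\Gamma$ is the projection onto $\mathcal P_D$.

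As in Yu et al. (2022), one actor follows a Lagrangian built from its own safety critic, with multipliers capped at $\lambda_{\max}$. We maximize over a separate multiplier at each state-action pair. This gives the penalty $\max_{0\le\lambda\le\lambda_{\max}}\lambda x=\lambda_{\max}[x]^+$.

**Algorithm 1 (Exploratory RCRL).** Set $\omega=2(1-\gamma_h)$ and $\pi_0\equiv1$, and write $s'=f(s,a)$. For $j=0,1,\dots$:

1. **Safety value update.** Let $W_j$ solve $W_j=\max\{-\epsilon,T_{\pi_j}W_j\}$. Fit $q_0(s,a)\approx W_j(s')$, and set
$$c_j=[q_0+\epsilon-\eta]^+,\qquad \chi_j=[1-2c_j/\epsilon]^+.$$
2. **Critic update.** Fit $\hat Q_j\approx Q_j$ with values in $[0,H]$, where
$$Q_j(s,a)=\chi_j(s,a)\,[r(s,a)+\gamma V_j(s')],\qquad V_j(s)=\langle\pi_j(\cdot|s),Q_j(s,\cdot)\rangle.$$
3. **Backups.** For $1\le i<k$, fit $q_i(s,a)\approx\max\{h(s')-6k\omega,\inf_{a'}q_{i-1}(s',a')\}$. Set $q=\min_{i<k}(q_i+2i\omega)$.
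4. **Deployed policy $\tilde\pi_j$.** Draw $a\sim\pi_j(\cdot|s)$ and execute it if $\chi_j(s,a)>0$. Otherwise execute an action that minimizes $q(s,\cdot)$ to within $\omega$.
5. **Actor update.** Set $\pi_{j+1}(\cdot|s)=\Gamma\big[\pi_j(\cdot|s)+\beta(\hat Q_j-\lambda_{\max}c_j)(s,\cdot)\big]$.

The deployed policy is stationary and uses no model. Its fallback action is derived from the actor's own critic.

## 5 Convergence Analysis

**Assumption 5.1 (Exploration).** Every stationary policy with densities in $\mathcal P_D$ is $(k,N)$-exploring.

**Assumption 5.2 (Critic accuracy).** Each fit in Algorithm 1 has uniform error at most $\eta$. The fitted functions and the fallback selection are measurable.

**Assumption 5.3 (Parameters).** We have $0<\epsilon\le1/2$ and

$$1-\gamma_h\le\frac{\epsilon}{200kN},\qquad 0<\eta\le\frac{\epsilon(1-\gamma_h)^2}{12H},\qquad \beta=\frac{\epsilon}{2H^3},\qquad \lambda_{\max}\ge\frac{H+D/\beta}{\eta}.$$

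A *comparator* is any history-dependent policy with action densities in $\mathcal P_D$. Put $j_0=\lceil\log(4/\epsilon)/(1-\gamma_h)\rceil$, and let $J\ge4DH^4/\epsilon^2$ be an integer.

**Theorem 5.4 (Global convergence).** Under Assumptions 5.1 to 5.3, the following hold at every state $s$.

(a) For every $j$, all trajectories of $\tilde\pi_j$ from $s$ satisfy $\sup_th(s_t)\le\max\{0,W_j(s)+\epsilon/4\}$.

(b) Suppose a comparator keeps $h\le y$ forever from $s$, almost surely. Then for every $j\ge j_0$, all trajectories of $\tilde\pi_j$ from $s$ satisfy $\sup_th(s_t)\le\max\{0,y+2\epsilon\}$.

(c) If a comparator $\mu$ does so with $y=-2\epsilon$, then the expected returns satisfy
$$\frac1J\sum_{j=j_0}^{j_0+J-1}V^{\tilde\pi_j}(s)\ge V^\mu(s)-\epsilon.$$

*Proof.* See Appendix A.4.

On controllable systems, Assumption 5.1 holds automatically, and comparators can track any trajectory that has a margin.

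**Theorem 5.5 (The largest feasible set).** Let a smooth system be controllable in $k$ steps. There is a constant $c>0$ such that the following holds for every $\delta\in(0,1)$. Run Algorithm 1 under Assumptions 5.2 and 5.3 with $\epsilon=\delta/4$, $D=(c\delta)^{-m}$ and $N$ from Proposition 3.2(c).

(a) Every $\tilde\pi_j$ with $j\ge j_0$ is safe forever from every state of $\mathcal S_f^\delta$.

(b) From any state $s$, each of these policies keeps $h\le\max\{0,V^*_{h,\delta}(s)+\delta\}$ forever.

(c) At every $s\in\mathcal S_f^\delta$, the average return over $j_0\le j<j_0+J$ is at least $V_\delta^*(s)-\delta$.

One may take $(1-\gamma_h)^{-1}=O(\delta^{-mk-1})$ and $j_0+J=O(\delta^{-mk-2})$, with $1/\eta$ and $\lambda_{\max}$ polynomial in $1/\delta$. The constants depend only on $f,h,r,\gamma$ and $k$.

*Proof.* See Appendix A.5.

**Remark 5.6 (Vanishing margin).** Fix an initial distribution $d_0$. The quantities $d_0(\mathcal S_f^\delta)$, $\mathbb E_{d_0}[V_\delta^*\mathbf 1_{\mathcal S_f^\delta}]$ and $\mathbb E_{d_0}V^*_{h,\delta}$ are monotone in $\delta$. If they are right-continuous at zero, the benchmark tends to the exact RCRL optimum. This can fail for an individual task. Among the tasks obtained by tightening the action bound and the constraint by a common amount, it fails for at most countably many.

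## 6 Examples

Three examples show that the ingredients of Theorem 3.4 are needed.

### 6.1 Unstable Scalar System: Exploration Is Needed

Let $f(s,a)=2s+a$ with $|a|\le1$. Let $h(s)$ be $|s|-3$ clipped to $[-1,1]$, and let $r(s)$ be $(s+2)/4$ clipped to $[0,1]$. Then $\mathcal S_f=[-1,1]$. The system is controllable in one step, so Theorem 5.5 applies to it.

**Proposition 6.1.** For every $\gamma_h<1$ and $b>-1$, there is a continuous deterministic policy $\pi$ with $W^\pi\le b$ on $\mathcal S_f$ and at a state where $V_h^*=1$. From every $s\in(-1,1]$, this policy reaches $h=1$ and earns strictly more than any persistently safe policy.

*Proof.* See Appendix A.6.

### 6.2 Conveyor: The Bound Is Sharp

**Proposition 6.2.** For every $k$, even $N$, $\gamma_h<1$ and $\eta\ge0$, there are a system, a $(k,N)$-exploring policy, a critic with residual at most $\eta$, and a state $s$ such that

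$$V_h^*(s)\ge W(s)+\tfrac3{32}\min\{1,kN\omega\}.$$

*Proof.* See Appendix A.7.

### 6.3 Corridor with Exits: The Backups Are Needed

Take states $x_0,\dots,x_M$, states $y_0,\dots,y_{M-2}$ and an absorbing state $o$. Let $x_M$ be absorbing with $h=1$, and let $h=-1$ elsewhere. For $i\le M-2$, the policy moves from $x_i$ to $x_{i+1}$ or $y_i$ with equal probability. From $y_i$ it moves to $x_M$ with probability $\gamma_h^{M-i-2}$, and otherwise to $o$. The only successor of $x_{M-1}$ is $x_M$.

This policy is $(3,1)$-exploring, with $\nu$ concentrated at $o$. We have $W^\pi(x_i)=2\gamma_h^{M-i}-1$ and $W^\pi(y_i)=W^\pi(x_{i+1})$. So walking the corridor to failure is greedy for $W^\pi$ at every step, although $W^\pi(x_0)\to-1$ as $M\to\infty$. Thus $W$ cannot in general replace $U$ in Definition 3.3.

## 7 Concluding Remarks

For an exploring policy, errors from discounting and approximation stop accumulating after about $kN$ steps. This makes a contractive, learned critic sufficient for persistent safety, and it leads to global guarantees for RCRL on continuous systems.

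The results have limits. Deterministic dynamics are essential, because the controller must be able to select outcomes of the noise. Without mixing, our bound on $N$ is exponential in the dimension, and Proposition 6.2 shows that the dependence on $N$ cannot be removed. Theorems 5.4 and 5.5 count iterations of a nonparametric actor with uniformly accurate critics, so they are not sample complexity bounds. Theorem 3.7 can be checked from finite data, but it uses a simulator at run time. Finally, the guarantees concern deployed policies and not the collection of training data.

## A Proofs

### A.1 Proof of Proposition 3.2

For (a), take $\nu$ to be the average of the $N$ distributions.

For (b) and (c), let $\nu$ be uniform on $K$. It suffices to consider $s\in K$ and $B\subseteq K$. The first $k$ actions have joint density at most $D^k$ with respect to $\rho^k$. Let $g(s,\mathbf a)$ be the $n$-th singular value of $\partial_{\mathbf a}F$, which is continuous.

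Fix $u>0$ and a point of the compact set $\{g\ge u\}\subseteq K\times\mathcal A^k$. Split $\mathbf a=(v,w)$, with $v\in\mathbb R^n$, so that $\partial_vF$ is invertible there. On a bounded neighborhood of the point, $(s,v,w)\mapsto(s,F,w)$ is injective and $|\det\partial_vF|$ is bounded below. Change variables in $v$, integrate in $w$, and take a finite cover. This gives

$$\rho^k\{\mathbf a:g(s,\mathbf a)\ge u,\ F(s,\mathbf a)\in B\}\le C_u\nu(B)\qquad\text{for all }s\in K.$$

In case (c), $g$ has a positive minimum, and the proof is complete.

In case (b), the functions $s\mapsto\rho^k\{g(s,\cdot)\le u\}$ are upper semicontinuous and decrease to zero as $u\downarrow0$. By Dini's theorem the convergence is uniform on $K$. Choose $u$ so that they are at most $\theta/D^k$, and take $N=\lceil C_uD^k\rceil$. ∎

### A.2 Proof of Theorem 3.4

For a level $\ell$, define the band

$$B_\ell=\{\ell-2k\omega<W\le\ell+4k\omega\}.$$

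Call $\ell$ *light* if $\nu(B_\ell)\le1/(4N)$.

**Lemma A.1 (Descent).** Let $\ell<1-6k\omega$ be light, and let $W(s_0)\le\ell$. Then there are $j\in\{1,\dots,k\}$ and a trajectory from $s_0$ with $s_1,\dots,s_{j-1}\in B_\ell$ and $W(s_j)\le\ell-2k\omega$.

*Proof.* Run $\pi$ from $s_0$. Let $\tau$ be the first time $i\ge1$ with $s_i\notin B_\ell$, capped at $k$. By (2) and optional stopping,

$$\mathbb EW(s_\tau)\le\ell+k\omega. \tag{5}$$

The event $s_\tau\in B_\ell$ requires $s_1,\dots,s_k\in B_\ell$. On this event $h(s_i)\le W(s_i)<1$ for all $i\le k$. By (3), its probability is at most $1/2$.

Suppose the claimed trajectory does not exist. Then $W(s_\tau)>\ell-2k\omega$ always, and $W(s_\tau)>\ell+4k\omega$ whenever $s_\tau\notin B_\ell$. Hence

$$\mathbb EW(s_\tau)>\tfrac12(\ell-2k\omega)+\tfrac12(\ell+4k\omega)=\ell+k\omega,$$

which contradicts (5). ∎

**Lemma A.2 (Invariance).** Let $\ell<1-6k\omega$ be light. If $U(s)\le\ell$, then $\inf_aU(f(s,a))\le\ell-2\omega$.

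*Proof.* Choose $i<k$ with $U_i(s)+2i\omega\le\ell$. If $i\ge1$, then

$$\inf_aU(f(s,a))\le\inf_aU_{i-1}(f(s,a))+2(i-1)\omega\le U_i(s)+2(i-1)\omega\le\ell-2\omega.$$

If $i=0$, take the trajectory of Lemma A.1 from $s$. For $1\le t<j$ we have $h(s_t)-6k\omega\le\ell-2k\omega$. Backward induction along the trajectory gives $U_{j-1}(s_1)\le\ell-2k\omega$. Therefore

$$U(s_1)\le\ell-2k\omega+2(j-1)\omega\le\ell-2\omega.\qquad∎$$

By construction, $h-6k\omega\le U\le W$. Fubini's theorem gives $\int\nu(B_\ell)\,d\ell=6k\omega$. So the levels that are not light have measure at most $24kN\omega$, and Lemma A.2 proves (a).

For (b), put $\ell_0=\max\{W(s_0),b\}$. The $4N$ levels $\ell_0+6k\omega i$, $0\le i<4N$, have disjoint bands. One of them, say $\ell$, is therefore light. It satisfies

$$\ell+6k\omega\le\ell_0+24kN\omega.$$

If $\ell+6k\omega\ge1$, then (4) follows from $h\le1$. Otherwise Lemma A.2 applies. Since $b\le\ell$, both kinds of admissible action preserve the inequality $U\le\ell$. This inequality holds at $s_0$, so $h(s_t)\le\ell+6k\omega$ for all $t$.

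Taking $b=W(s_0)$ gives the bound on $V_h^*$. ∎

### A.3 Proof of Theorem 3.7

Let $\psi(s)$ be the probability that a rollout from $s$ succeeds. Define

$$R(s)=\mathbb E_s\sum_{i<k}\big[e(s_i)+2(1-\gamma_h)\big],\qquad E=\{R>2\psi_0\}.$$

By hypothesis $\int R\,d\nu\le\psi_0^2/(2N)$. Markov's inequality gives $\nu(E)\le\psi_0/(4N)$.

**Step 1: if $W(s)\le\ell$ and $s\notin E$, then $\psi(s)\ge2\psi_0$.** Run $\pi$ from $s$. Let $\tau$ be the first time that $W>\ell+\Delta$, capped at $k$. If $W(s_\tau)\le\ell+\Delta$, then $\tau=k$ and all states are safe, because $h\le W\le\ell+\Delta\le0$.

It follows that $u=\Pr(W(s_\tau)\le\ell)$ is at most $\psi(s)$. Also, (3) gives $\Pr(\ell<W(s_\tau)\le\ell+\Delta)\le1/2$. By (2), optional stopping and $W\ge-1$,

$$2\psi_0\ge R(s)\ge\mathbb E[W(s_\tau)-\ell]\ge\Delta\big(\tfrac12-u\big)-(1+\ell)u\ge4\psi_0-u.$$

Thus $\psi(s)\ge u\ge2\psi_0$.

**Step 2: success can be repeated.** Let $s$ be any state with $\psi(s)\ge\psi_0$. By (3), a rollout from $s$ succeeds and ends in $E$ with probability at most $N\nu(E)+\theta\le\psi_0/2$. By Step 1, with probability at least $\psi_0/2$ it succeeds and ends at a state where $\psi\ge2\psi_0$.

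**Step 3: the tests.** Say that a test *errs* if it passes a state with $\psi<\psi_0$. For a test with $M$ rollouts, Chernoff's bound makes this probability at most $\exp(-M\psi_0/12)$. So the probability that any test ever errs is at most

$$\sum_{t,i\ge1}\frac{\alpha}{4t^2i^2}<\alpha.$$

A state with $\psi\ge2\psi_0$ fails its test with probability at most $\exp(-M\psi_0/16)\le1/2$.

By Step 1, the initial state has $\psi\ge\psi_0$. Until a test errs, every round starts at such a state. By Step 2, each candidate then passes with probability at least $\psi_0/4$. The number of candidates in the round is dominated by a geometric variable with mean $4/\psi_0$. This gives almost sure termination and the stated cost.

Since the dynamics are deterministic, executing a successful candidate reproduces its safe states. ∎

### A.4 Proof of Theorem 5.4

Write $\bar T_jW=\max\{-\epsilon,T_{\pi_j}W\}$ and $P_j=P_{\pi_j}$. The operator $\bar T_j$ is a monotone $\gamma_h$-contraction. Put $Z_j=W_j+\epsilon\ge0$. Assumption 5.2 gives

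$$Z_j(f(s,a))-2\eta\le c_j(s,a)\le Z_j(f(s,a)). \tag{6}$$

**Step 1 (Persistent safety).** The function $W_j$ is a critic for $\pi_j$ with zero residual. Build $U$ from it as in Definition 3.3. Backups do not increase uniform errors, so $|q-U\circ f|\le k\eta\le\omega/2$. The fallback action therefore minimizes $U\circ f$ to within $2\omega$.

An accepted action has $c_j<\epsilon/2$. By (6), its successor satisfies

$$U\le W_j\le-\epsilon/2+2\eta\le-\epsilon/4.$$

So every executed action is admissible with $b=-\epsilon/4$. Since $24kN\omega\le\epsilon/4$, Theorem 3.4 proves (a).

**Step 2 (The feasible set).** Fix a state and suppress it from the notation. The density $\pi_{j+1}$ maximizes a 1-strongly concave function over $\mathcal P_D$. Hence, for every $p\in\mathcal P_D$,

$$\beta\langle\hat Q_j-\lambda_{\max}c_j,\ p-\pi_{j+1}\rangle\le\tfrac12\|p-\pi_j\|^2-\tfrac12\|p-\pi_{j+1}\|^2-\tfrac12\|\pi_{j+1}-\pi_j\|^2. \tag{7}$$

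Squared distances in $\mathcal P_D$ are at most $2D$. Therefore

$$\langle c_j,\pi_{j+1}-p\rangle\le\frac{H+D/\beta}{\lambda_{\max}}\le\eta.$$

Together with (6), this gives

$$P_{j+1}W_j\le\langle p,W_j\circ f\rangle+3\eta. \tag{8}$$

Taking $p=\pi_j$ yields $\bar T_{j+1}W_j\le W_j+3\eta$. Monotonicity and contraction then give $W_{j+1}\le W_j+3\eta/(1-\gamma_h)$. Combining this with (8) and Assumption 5.3,

$$P_{j+1}W_{j+1}\le\langle p,W_j\circ f\rangle+(1-\gamma_h)\epsilon/2\qquad\text{for all }p\in\mathcal P_D. \tag{9}$$

Let $G_y$ be the set of states from which some comparator keeps $h\le y$ almost surely. We may assume it is nonempty, so $y\ge-1$. At each $s\in G_y$, the comparator's first density leads into $G_y$ almost surely, since its continuations are again comparators. With $w_j=\sup_{G_y}W_j$, inequality (9) implies

$$w_{j+1}\le\max\{-\epsilon,\ y,\ (1-\gamma_h)(y+\epsilon/2)+\gamma_hw_j\}.$$

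Since $w_0\le1$, induction gives $w_j\le\max\{-\epsilon,\ y+\epsilon/2+2\gamma_h^j\}$. Thus

$$W_j\le\max\{-\epsilon,y+\epsilon\}\quad\text{on }G_y,\qquad j\ge j_0. \tag{10}$$

Part (b) follows from (10) and (a).

**Step 3 (The return).** Let $\mu$ be as in (c), with action density $p_t$ at time $t$. Almost surely, all its states lie in $G_{-2\epsilon}$. By (6) and (10), its actions have $c_j=0$ and $\chi_j=1$ for all $j\ge j_0$. Telescoping along its trajectory gives

$$V^\mu(s)-V_j(s)=\mathbb E^\mu\sum_t\gamma^t\big\langle Q_j(s_t,\cdot),\ p_t-\pi_j(\cdot|s_t)\big\rangle. \tag{11}$$

Apply (7) at $s_t$ with $p=p_t$. We have $\langle c_j,p_t\rangle=0\le\langle c_j,\pi_{j+1}\rangle$, so the penalty term can be dropped. Moreover,

$$\beta\langle\hat Q_j,\pi_{j+1}-\pi_j\rangle-\tfrac12\|\pi_{j+1}-\pi_j\|^2\le\tfrac12\beta^2H^2.$$

It follows that

$$\langle\hat Q_j,p_t-\pi_j\rangle\le\frac{\|p_t-\pi_j\|^2-\|p_t-\pi_{j+1}\|^2}{2\beta}+\frac{\beta H^2}2.$$

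The comparator's trajectory does not depend on $j$, so this telescopes over $j_0\le j<j_0+J$. By (11),

$$V^\mu(s)-\frac1J\sum_jV_j(s)\le H\Big(\frac D{\beta J}+\frac{\beta H^2}2+2\eta\Big)\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon6<\epsilon.$$

Finally, rewards are nonnegative, and $\tilde\pi_j$ accepts every action with $\chi_j>0$. Hence

$$V^{\tilde\pi_j}\ge\big\langle\pi_j,\ \chi_j\,(r+\gamma V^{\tilde\pi_j}\circ f)\big\rangle.$$

The right side is a monotone contraction applied to $V^{\tilde\pi_j}$, and its fixed point is $V_j$. So $V^{\tilde\pi_j}\ge V_j$, which proves (c). ∎

### A.5 Proof of Theorem 5.5

We use a standard tracking argument; compare Rungger and Tabuada (2017) for linear systems. All norms here are maximum norms.

Put $\sigma=c\delta$. Take any trajectory $(\bar s_t,\bar a_t)$ in $K$ with $|\bar a_t|\le1-\delta$, and divide time into blocks of $k$ steps. For a block starting at time $t$, let $\bar{\mathbf a}$ be its nominal actions and let $z=s_t-\bar s_t$. Let $A=\partial_sF$ and $B=\partial_{\mathbf a}F$ at $(\bar s_t,\bar{\mathbf a})$, and let $B^\dagger=B^\top(BB^\top)^{-1}$. By compactness, the norms of $A$, $B$ and $B^\dagger$ have a common bound $C_0\ge1$.

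Starting from $s_0=\bar s_0$, play in each block

$$\mathbf a=\bar{\mathbf a}-B^\dagger Az+\xi,\qquad \xi\text{ uniform on }[-\sigma,\sigma]^{mk}.$$

Suppose $|z|\le2C_0\sigma$. Then $|\mathbf a-\bar{\mathbf a}|\le(2C_0^3+1)\sigma$, which is at most $\delta$ for small $c$. So the actions lie in $\mathcal A$, and each has conditional density at most $\sigma^{-m}=D$.

The error at the end of the block is $B\xi+o(\sigma)$. The remainder is uniform, because the derivative of $F$ is uniformly continuous near $K\times\mathcal A^k$. For small $c$, this error is again at most $2C_0\sigma$.

By induction, this comparator stays within $O(\sigma)$ of the nominal states and actions at all times. Decreasing $c$ if necessary, it changes each value $h(s_t)$, and also the total return, by at most $\delta/2$.

The infimum defining $V^*_{h,\delta}(s)$ is attained, by compactness of the space of action sequences and lower semicontinuity. If it equals $1$, part (b) is trivial. Otherwise, track a minimizer and apply Theorem 5.4(b) with $y=V^*_{h,\delta}(s)+\delta/2$. This proves (b), and (a) is a special case.

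For (c), track any restricted trajectory that keeps $h\le-\delta$. The comparator keeps $h\le-\delta/2=-2\epsilon$. By Theorem 5.4(c), the total loss of return is at most $\delta/2+\epsilon<\delta$.

The parameter bounds follow from $D=O(\delta^{-m})$ and $N=O(\delta^{-mk})$. ∎

### A.6 Proof of Proposition 6.1

For $0<x<1$, let $\pi(s)$ be $1+x-2s$ clipped to $[-1,1]$. The successor of $s$ is $\min\{2s+1,1+x\}$ when $|s|\le1$, and $\max\{1+x,2s-1\}$ when $s>1$.

From $s_0\in[-1,1+x]$ we therefore have $-1\le s_t\le1+2^tx$. So $h(s_t)=-1$ for $t\le\log_2(1/x)$. Wherever $h=-1$, equation (1) gives $W^\pi(s)+1=\gamma_h(W^\pi(s')+1)$. Hence, for small $x$,

$$W^\pi(s_0)\le-1+2\gamma_h^{\log_2(1/x)}\le b.$$

Every trajectory from a state above $1$ diverges, so $V_h^*(1+x)=1$.

From $s_0\in(-1,1]$, the policy follows $2^t(s_0+1)-1$ until it first exceeds $1$, and then it diverges. Any persistently safe trajectory stays at or below $\min\{1,2^t(s_0+1)-1\}$. The reward is nondecreasing, and it exceeds $r(1)$ above $1$. So $\pi$ earns strictly more. ∎

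### A.7 Proof of Proposition 6.2

Put $M=N/2$. The states are the pairs $(i,u)$ with $0\le i\le M$ and $0\le u\le k$. States with $i=M$ are absorbing and have $h=1$. All others have $h=-1$.

The action *go* leads to $(i+1,0)$. The action *wait* leads to $(i,u+1)$ if $u<k$, and to $(i+1,0)$ if $u=k$. Every trajectory fails at a time $\tau\le(k+1)M\le kN$, so $V_h^*\equiv1$.

Let $\pi$ choose *go* with probability $g=\min\{1,2/k\}$. The probability of not choosing it in $k$ steps is at most $1/4$. On the complementary event, ending at a nonabsorbing state $(i,u)$ requires $u<k$ and the choice *go* at step $k-u$. This has probability at most $2/k$. So (3) holds with $\nu$ uniform on $\{i<M,\ u<k\}$.

From $(0,0)$, each of the $M$ stages has expected length $\sum_{u=0}^k(1-g)^u\ge3k/8$. Hence $\mathbb E_{(0,0)}\tau\ge3kN/16$.

Put $v=\min\{\omega/2,\ 1/(kN)\}$ and $W(s)=1-v\,\mathbb E_s\tau$, which lies in $[0,1]$. The residual vanishes at absorbing states. Elsewhere $P_\pi W=W+v\ge0$, so

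$$T_\pi W\le W+v-(1-\gamma_h)\le W+\eta.$$

Finally,

$$V_h^*(0,0)-W(0,0)=v\,\mathbb E_{(0,0)}\tau\ge\tfrac3{32}\min\{1,kN\omega\}.\qquad∎$$
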